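# Non-Exchangeable Conformal Risk Control Without an Oracle Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control tunes a threshold on calibration data so that a monotone loss has small expectation at a test point. Farinhas et al. (2024) showed that a weighted version keeps its guarantee under any joint distribution of the data, up to a total variation penalty. Their proof, like the standard proof in the exchangeable case, analyzes an oracle threshold that sees the test label and then transfers the conclusion to the actual threshold. In this paper, we prove their theorem without an oracle. We let each point take a turn as the test point and look at the *smallest* of the resulting thresholds. Its calibration constraint alone bounds the weighted average of all the test losses, and one integration gives the theorem. The same argument covers any rule that satisfies the constraint and gives a penalty that is never larger, and sometimes much smaller, than the original one.

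## 1 Introduction

Conformal methods attach finite-sample guarantees to the output of an arbitrary predictor (Vovk et al., 2005). The classical guarantee concerns **coverage** and requires **exchangeable** data. Barber et al. (2023) removed the exchangeability assumption, and Angelopoulos et al. (2024) replaced miscoverage by a general monotone loss. Farinhas et al. (2024, Theorem 1) did both at once.

The proof of this last result carries machinery from both of its predecessors: an **oracle threshold** from one, and a **randomly swapped sample** from the other. We show that neither is needed (see Table 1). Our contributions are as follows:

- We prove a deterministic inequality for the losses of the procedure itself by choosing the least of $n+1$ numbers (Lemma 1).
- We deduce the theorem of Farinhas et al., with the same weights, losses and constant, in one display (Theorem 1). The two proofs use no external results.
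- We make explicit a condition on the threshold that the original proof uses tacitly, and we show that the statement is false if it is simply dropped (§3.2, §4.1).

We write $[n]=\{1,\dots,n\}$ and $z_i=(x_i,y_i)$, and we rely on the following definition.

> **Definition 1 (Swaps and total variation).** For $z=(z_1,\dots,z_{n+1})$ and $i\in[n+1]$, let $z^i$ be $z$ with entries $i$ and $n+1$ exchanged. Thus $z^i$ ends in $z_i$, and $z^{n+1}=z$. For probability measures $P$ and $Q$, let $d_{\mathrm{TV}}(P,Q)=\sup_V|P(V)-Q(V)|$, where $V$ ranges over events. The distance between two random variables is the distance between their laws.

**Table 1.** Proofs of risk control for monotone losses, and the objects they introduce.

| Proof | Setting | Auxiliary objects |
|---|---|---|
| Angelopoulos et al. (2024) | exchangeable, unweighted | oracle threshold, multiset of losses |
| Angelopoulos (2026) | exchangeable, unweighted | oracle threshold, leave-one-out thresholds |
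| Farinhas et al. (2024) | any law, weighted | oracle thresholds of all swaps, random index, oracle loss vector |
| **This paper** | any law, weighted | least threshold among the swaps |

## 2 Background

We recall the weighted procedure in §2.1 and outline its existing analysis in §2.2.

### 2.1 Weighted conformal risk control

Let $Z=(Z_1,\dots,Z_{n+1})$ consist of $n$ calibration points and then a test point. The loss $L(\lambda;u)\in[A,B]$ at a data point $u$ is nonincreasing in a parameter $\lambda\in\Lambda\subseteq[-\infty,\infty]$. Fix a level $\alpha\in[A,B]$ and weights $w_1,\dots,w_n\in[0,1]$. Put $w_{n+1}=1$, $N_w=\sum_{i=1}^n w_i$ and $\tilde w_i=w_i/(N_w+1)$, so that

$$\sum_{i=1}^{n+1}\tilde w_i=1,\qquad 0\le\tilde w_i\le\tilde w_{n+1}. \tag{1}$$

We call $\lambda$ **feasible for $z$** if

$$\sum_{i=1}^{n}\tilde w_i\,L(\lambda;z_i)+\tilde w_{n+1}B\le\alpha. \tag{2}$$

In the notation of Farinhas et al., the left side is $\frac{N_w}{N_w+1}\hat R_n(\lambda)+\frac{B}{N_w+1}$. Their procedure returns

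$$\hat\lambda(z)=\inf\{\lambda:\ \lambda\text{ is feasible for }z\}. \tag{3}$$

When nothing is feasible, the usual convention (Angelopoulos et al., 2024) is to return a parameter that is **safe**, meaning that $L(\lambda;u)\le\alpha$ for every $u$. We assume throughout that the test loss $z\mapsto L(\hat\lambda(z);z_{n+1})$ is measurable.

### 2.2 The oracle argument

Farinhas et al. (2024, Apps. A and B) introduce a second threshold,

$$\lambda^*(z)=\inf\Big\{\lambda:\ \sum_{i=1}^{n+1}\tilde w_iL(\lambda;z_i)\le\alpha\Big\},$$

and show that $\lambda^*(z^k)\le\hat\lambda(z)$ for every $k$. They then draw a random index $K$ with law $\tilde w$ and bound the test loss by coordinate $K$ of the vector of oracle losses on $Z^K$. A lemma based on the dual form of total variation moves this expectation from $Z^K$ back to $Z$, where the constraint defining $\lambda^*$ applies. Finally, data processing converts distances between loss vectors into distances between samples.

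## 3 Risk control from the smallest threshold

Our argument starts by measuring losses downward from $B$. Since the weights sum to one, (2) is equivalent to

$$\sum_{i=1}^{n}\tilde w_i\,\big(B-L(\lambda;z_i)\big)\ \ge\ B-\alpha. \tag{4}$$

Every term is nonnegative, so (4) remains true if we add a point or raise a weight. Hence a threshold that is feasible for *any one* swap $z^k$ has weighted average loss at most $\alpha$ on all of $z$. The smallest of $\hat\lambda(z^1),\dots,\hat\lambda(z^{n+1})$ therefore meets this bound, and giving each point its own, larger threshold can only lower the losses.

### 3.1 Formal guarantees

The following lemma, proved in App. A, makes this precise. It involves no probability.

> **Lemma 1.** Fix $z$. For each $i\in[n+1]$, let $\lambda_i$ be feasible for $z^i$ or safe. Then
> $$\sum_{i=1}^{n+1}\tilde w_i\,L(\lambda_i;z_i)\le\alpha .$$

Integrating this inequality gives the main result. The proof is in App. B.

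> **Theorem 1 (Non-exchangeable conformal risk control; Farinhas et al., 2024).** Let $L(\lambda;u)\in[A,B]$ be nonincreasing in $\lambda$, let $\alpha\in[A,B]$, and let $w_1,\dots,w_n\in[0,1]$ be fixed. Let $Z$ have any distribution. Let $\hat\lambda$ be the rule (3), or any other rule, and suppose that almost surely $\hat\lambda(Z)$ is feasible for $Z$ or safe. Then
> $$\mathbb E\big[L(\hat\lambda(Z);Z_{n+1})\big]\le\alpha+(B-A)\sum_{i=1}^n\tilde w_i\,d_{\mathrm{TV}}(Z,Z^i). \tag{5}$$

The proof gives slightly more. If $P$ is the law of $Z$ and $\bar P=\sum_{i=1}^{n+1}\tilde w_i\,\mathrm{Law}(Z^i)$, then

$$\mathbb E\big[L(\hat\lambda(Z);Z_{n+1})\big]\le\alpha+(B-A)\,d_{\mathrm{TV}}(P,\bar P). \tag{6}$$

By the triangle inequality, (6) is at least as strong as (5).

### 3.2 How to read the condition on the threshold

The original statement does not say that the infimum (3) is feasible. Its proof uses this fact when it substitutes $\lambda=\hat\lambda$ into (2), and the statement can fail without it (§4.1). Theorem 1 thus covers every case that the original proof covers. That proof also needs the infimum defining $\lambda^*$ to be attained, which we do not need.

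The condition is automatic under the standard assumptions: $\Lambda$ is closed in $[-\infty,\infty]$, the loss is right-continuous, and $\max\Lambda$ is safe and is returned when nothing is feasible. Indeed, (2) is then preserved under decreasing limits.

For a loss with no continuity, take $\Lambda=\mathbb R$ and suppose that (3) is almost surely finite. By monotonicity, $\hat\lambda+1/m$ is feasible for every $m\ge1$, so Theorem 1 applies to it. Bounded convergence then gives (5) for the right limit $L(\hat\lambda(Z)^+;Z_{n+1})$.

## 4 Examples

We give two examples, neither of which is needed for the proofs. The first concerns the hypothesis of Theorem 1 (§4.1), and the second compares (5) with (6) (§4.2).

### 4.1 An infimum that is not attained

Take $\Lambda=[A,B]=[0,1]$, $n=1$, $w_1=1$, $\alpha=1/2$, constant data $Z_1=Z_2$, and $L(\lambda;u)=\mathbf 1\{\lambda=0\}$. The feasible set is $(0,1]$, so $\hat\lambda=0$. The left side of (5) equals $1$, while the right side equals $1/2$.

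### 4.2 Shifts that cancel

Let $n$ be even and let all weights equal $1$. Let the $Z_i\in\{-1,1\}$ be independent, with mean $m_i=(-1)^i/2$ for $i\le n$ and mean $0$ for $i=n+1$. The likelihood ratio of $\mathrm{Law}(Z^i)$ to $P$, evaluated at $Z$, is

$$\rho_i=\frac{1+m_iZ_{n+1}}{1+m_iZ_i}.$$

Hence $d_{\mathrm{TV}}(Z,Z^i)=\frac12\mathbb E|\rho_i-1|=\frac14$, and the sum in (5) tends to $1/4$.

The likelihood ratio of $\bar P$ to $P$ is $\rho=(1+\sum_{i\le n}\rho_i)/(n+1)$. Given $Z_{n+1}$, the $\rho_i$ are independent, with means $1+m_iZ_{n+1}$ and variances $(1+m_iZ_{n+1})^2/3$. Since $\sum_i m_i=0$, we have $\mathbb E[\rho\mid Z_{n+1}]=1$, and therefore

$$d_{\mathrm{TV}}(P,\bar P)\le\frac12\sqrt{\mathbb E(\rho-1)^2}=\frac12\sqrt{\frac{5n}{12(n+1)^2}}\le\frac1{3\sqrt n}.$$

So the penalty in (6) vanishes as $n\to\infty$, while the penalty in (5) does not.

## 5 Related work

Theorem 1 is due to Farinhas et al. (2024), and theirs is the only earlier proof of it that we know. The weights, the swaps and the form of the penalty come from Barber et al. (2023). Both papers use $\tilde w_k\le\tilde w_{n+1}$ to compare swapped and unswapped sums. We use the same fact, and writing the constraint as (4) makes the comparison termwise. For coverage, Barber and Tibshirani (2025, Theorem 2) prove validity under a surrogate law and then pay a single total variation distance. Bound (6) follows that pattern.

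In the exchangeable setting, Angelopoulos (2026, Proposition 1) works with leave-one-out losses and bounds them by comparison with the oracle threshold. Bai and Ramdas (2026, Lemma 3.1) show that a symmetric rule is valid under every exchangeable law exactly when its leave-one-out losses average to at most $\alpha$ on every sample. They also relate conformal risk control to conformal e-values. The idea of checking validity one sample at a time is thus known, and Lemma 1 verifies a weighted form of that criterion directly.

Choosing an extremal index is a familiar device for indicator losses. It underlies the deterministic inequality for weighted p-values of Harrison (2012) and the corresponding bound on "strange" points in Barber et al. (2023). Our contribution is to apply it to the thresholds of the swapped samples, where it handles all bounded monotone losses and makes the oracle unnecessary.

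## 6 Conclusions

We have given a short proof of non-exchangeable conformal risk control that refers only to the procedure's own thresholds. Monotonicity and the calibration constraint enter through a deterministic inequality, which shows that the risk is at most $\alpha$ under the mixture $\bar P$. Total variation enters only in the last step, so any other inequality comparing expectations under $P$ and $\bar P$ can be used in its place.

## A Proof of Lemma 1

Let $\lambda_k$ be the smallest of the $\lambda_i$, and put $g_i=B-L(\lambda_k;z_i)\ge0$. By monotonicity, $L(\lambda_i;z_i)\le B-g_i$, so it suffices to show that

$$\sum_{i=1}^{n+1}\tilde w_i\,g_i\ \ge\ B-\alpha. \tag{7}$$

If $\lambda_k$ is safe, every $g_i$ is at least $B-\alpha$. Otherwise $\lambda_k$ satisfies (4) for $z^k$. This says that (7) holds even after we delete the term $i=k$ and, when $k\le n$, lower the coefficient of $g_{n+1}$ from $\tilde w_{n+1}$ to $\tilde w_k$. $\square$

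## B Proof of Theorem 1

We may assume that $\hat\lambda(z)$ is feasible or safe for every $z$: on the exceptional null set, redefine it to be a new largest parameter with constant loss $A$. This parameter is safe, and neither side of (5) changes.

Let $f(z)=L(\hat\lambda(z);z_{n+1})$. Lemma 1 with $\lambda_i=\hat\lambda(z^i)$ gives $\sum_{i=1}^{n+1}\tilde w_if(z^i)\le\alpha$ for every $z$. Taking expectations, and using $Z^{n+1}=Z$ and $f=A+\int_A^B\mathbf 1\{f>t\}\,dt$, we obtain

$$
\begin{aligned}
\mathbb E f(Z)-\alpha
&\le\sum_{i=1}^{n}\tilde w_i\big(\mathbb E f(Z)-\mathbb E f(Z^i)\big)\\
&=\int_A^B\sum_{i=1}^{n}\tilde w_i\Big(\mathbb P\{f(Z)>t\}-\mathbb P\{f(Z^i)>t\}\Big)\,dt\\
&\le(B-A)\sum_{i=1}^n\tilde w_i\,d_{\mathrm{TV}}(Z,Z^i).\qquad\square
\end{aligned}
$$

The integrand equals $P\{f>t\}-\bar P\{f>t\}\le d_{\mathrm{TV}}(P,\bar P)$, which also proves (6).
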